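# LONG-HORIZON META-OBJECTIVES PUSH THE UPDATE SPECTRUM PAST MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon gives every singular direction of the gradient the same weight. Is that where a long planning horizon leads? A recent theorem says so for balanced residuals, in a continuous-time model with decoupled modes, gains tied across steps, and a norm constraint on the first update only. We remove these four restrictions. For any convex quadratic and any step size below half the stability edge, we solve the terminal-loss problem over all update sequences that match the Frobenius norm of the gradient at every step. The optimum is unique and follows a scalar recursion. Short horizons select the gradient, but long horizons go beyond Muon. Once the effective time exceeds $\pi/(4\,\mathrm{AGM}(\kappa_i,\kappa_j))$, where AGM is the arithmetic–geometric mean of two curvatures, the sharper mode is contracted more slowly than the flatter one. This bound does not depend on the dimension or the initial point. We also obtain the optimal convergence rate and, for small steps, closed forms for the limiting update and loss constant. With balanced residuals, the limiting update has a flat tail and a suppressed head, and the optimum improves on Muon by a factor exponential in the horizon.

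## 1 INTRODUCTION

Muon steps along the polar factor $UV^\top$ of a matrix gradient $G=U\Sigma V^\top$ (Jordan et al., 2024). Anonymous (2026) proposed to explain this choice through a meta-objective: rescale every candidate update to the Frobenius norm of the current gradient, run $H$ steps of size $\eta$, and score the final loss. Their Theorem 1 solves a surrogate of this problem with the Lambert function. As $\eta H$ grows, the optimal first update moves from the gradient to the residual $X-X^\star$. When all modes have equal residuals, the residual is the Muon direction.

The surrogate is diagonal, works in continuous time, and ties the gains across steps, as its authors point out. It also imposes the norm constraint only at the start, and this last simplification changes the answer. Under the original constraint, the length of each future step is set by the future gradient. Removing a sharp mode early therefore shortens all later steps.

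We solve the meta-objective itself on quadratics. Write $\kappa_1$ for the largest curvature.

- **Every horizon (Section 4.1).** The optimal rollout is unique and is given by a scalar recursion. It favors low curvature at every step and reduces to the gradient at short horizons.
- **Finite crossing (Section 4.2).** The equal contraction rates that the surrogate reaches only as $H\to\infty$ are crossed within an explicit finite horizon.
- **Optimal rate (Section 4.3).** The optimal loss is $\Theta((1-\eta\kappa_1)^{2H})$. The residual direction attains only the rate of a root-mean-square curvature.
- **Limiting spectrum (Section 4.4).** For small steps, the long-horizon update and the loss constant are explicit one-dimensional integrals in every dimension.

The first three results also hold when no mode is allowed to grow, so they do not depend on negative gains.

## 2 Related Work

**Optimal update spectra.** The closest result is Theorem 1 of Anonymous (2026), recalled in Section 3.3. Other optimality results concern a single step. Su (2025) derives an order-preserving homogenization of singular values from an isotropic curvature model. Zhang et al. (2026) obtain nonuniform singular values from a quadratic model on a spectral-norm ball. Ma et al. (2026) and Jawanpuria et al. (2026) prove multi-step rates for prescribed spectral rules. We optimize over the whole sequence of updates.

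**Spectra beyond Muon.** Shumaylov et al. (2026) find that inverted spectra train well. Wu et al. (2026a) motivate mildly negative powers late in training with a local noise model. Wu et al. (2026b) measure a one-step optimal profile that is flat over the bulk and drops at the head. We derive a similar shape from a different cause, a deterministic multi-step objective.

**Optimization as control.** Wu et al. (2018) show that short horizons bias learned step sizes. Mudrik et al. (2026) treat per-instance optimization as a control problem whose steps lie in the span of past gradients, and recover conjugate gradient. Our constraint fixes the step length and leaves the direction free, as in grafting (Agarwal et al., 2020).

**Tools.** Convexifying a quadratic program by squaring its variables is classical (Ben-Tal & Teboulle, 1996; see also Kim & Kojima, 2003). So are Riccati recursions and turnpike arguments. The continuous limit of our problem corresponds to motion in a potential that is the reciprocal of a quadratic form, which is integrable (Braden, 1982; Albouy, 2014). We found the formula of Theorem 4 by separating variables in that system. The proof below verifies it directly.

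## 3 Setting and Meta-Objective

### 3.1 Quadratic losses with coupled entries

Let $x=X-X^\star$ be the matrix residual. Norms and inner products are Frobenius. We consider

$$\mathcal L(x)=\tfrac12\langle x,\mathcal Ax\rangle,\qquad G=\mathcal Ax,$$

where $\mathcal A$ is any self-adjoint positive definite operator on matrices. Let $\kappa_1>\dots>\kappa_n>0$, with $n\ge2$, be its distinct eigenvalues, and let $E_i$ be its spectral projections. As in Anonymous (2026), every mode is present initially:

$$x_0=\sum_i z_ie_i,\qquad z_i=\|E_ix_0\|>0,\qquad e_i=E_ix_0/z_i.$$

Their decoupled model is the case $e_i=\pm u_iv_i^\top$, with modes of equal curvature grouped together. Throughout, we assume $\varepsilon:=\eta\kappa_1\in(0,1)$.

### 3.2 Two classes of rollouts

The meta-objective is

$$\mathcal L_H^\star=\min\ \mathcal L(x_H)\quad\text{s.t.}\quad x_{t+1}=x_t-\eta\Delta_t,\quad \|\Delta_t\|=\|G_t\|\quad(0\le t<H).\tag{1}$$

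We call such a rollout *matched*. A rollout is *relaxed* if it satisfies $\|\Delta_t\|\le\|G_t\|$ instead.

The **free class** has no further constraint. It covers every Frobenius-matched optimizer, including those that use memory or rotate singular vectors. The **nonexpansive class** also requires $\|E_ix_{t+1}\|\le\|E_ix_t\|$ for all $i$ and $t$. In the decoupled model it covers all stable nonnegative gains.

Theorem 1 shows that the relaxed optimum is matched. A kernel of $\mathcal A$ can therefore be projected out, so semidefinite Hessians are covered too.

### 3.3 Spectral diagnostic and the tied-gain surrogate

For a first update $\Delta_0=\sum_i\delta_ie_i$, put $\sigma_i=\kappa_iz_i$. The *gain* of mode $i$ is $\delta_i/\sigma_i$, and its *contraction rate* is $\delta_i/z_i$. For $i<j$ with $\sigma_i>\sigma_j$ and $\delta_i,\delta_j>0$, define

$$p_{ij}=\frac{\log(\delta_i/\delta_j)}{\log(\sigma_i/\sigma_j)},\qquad p_{ij}^{\rm res}=\frac{\log(z_i/z_j)}{\log(\sigma_i/\sigma_j)}.$$

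Anonymous (2026) minimize $\frac12\sum_i\kappa_iz_i^2e^{-2T\kappa_iq_i}$ subject to $\sum_i(q_i^2-1)\sigma_i^2=0$. They prove that $p_{ij}$ decreases strictly from $1$ to $p_{ij}^{\rm res}$ as $T$ grows.

At their optimum, $q_i$ decreases with $\kappa_i$ while $\kappa_iq_i$ increases. The negative terms of the constraint thus decay faster than the positive ones, and $\sum_i(q_i^2-1)\sigma_i^2e^{-2t\kappa_iq_i}>0$ for every $t>0$. Hence the surrogate's optimal rollout exceeds the Frobenius budget at all positive times.

## 4 How Horizon Reverses Contraction Rates

### 4.1 The optimal rollout at every horizon

Write $[P]=P$ in the free class and $[P]=\max(P,0)$ in the nonexpansive class. Given $\lambda\in(0,\infty)^H$, set $P_H(\kappa)=\kappa$ and define, backward in $t$,

$$P_t(\kappa)=\frac{\lambda_tP_{t+1}(\kappa)}{\lambda_t+[P_{t+1}(\kappa)]}-\lambda_t\eta^2\kappa^2,\qquad r_t(\kappa)=\frac{[P_{t+1}(\kappa)]}{\lambda_t+[P_{t+1}(\kappa)]}.\tag{2}$$

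Call $\lambda$ *admissible* if all denominators are positive at $\kappa_1,\dots,\kappa_n$.

**Theorem 1 (Horizon-optimal rollout).** *In either class, the following hold.*

*(a) For every $H\ge1$, exactly one admissible $\lambda$ makes the rollout $x_{t+1}=x_t-r_t(\mathcal A)x_t$ matched. This rollout is the unique minimizer of (1) and of its relaxation. The same $\lambda$ maximizes the dual function $\sum_iP_0(\kappa_i)z_i^2$ over admissible vectors, and the maximum is $2\mathcal L_H^\star$.*

*(b) At every step, the gain $q_t(\kappa)=r_t(\kappa)/(\eta\kappa)$ is strictly decreasing on $(0,\kappa_1]$, except that in the nonexpansive class it stays at zero once it reaches zero. In particular, $p_{ij}<1$ whenever it is defined.*

*(c) For fixed $\mathcal A$ and $x_0$, the optimal first update tends to $G_0$ as $\eta H\to0$.*

The proof (Appendix A.1) uses the fact that the relaxed problem is convex in the squared amplitudes $\|E_ix_t\|^2$. That the optimum acts mode by mode is part of the conclusion. In the decoupled model, rotating singular vectors cannot help. For $H=1$, (2) gives the usual trust-region step.

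### 4.2 A finite crossing horizon

For $i<j$ and $1\le v\le\kappa_i/\kappa_j$, define the strictly decreasing function

$$\tau_{ij}(v)=\int_v^{\kappa_i/\kappa_j}\frac{ds}{2\sqrt{s(s-1)(\kappa_i^2-\kappa_j^2s)}}.\tag{3}$$

**Theorem 2 (Reversal of contraction rates).** *Consider the optimal rollout in either class, and let $i<j$. Suppose that $r_t(\kappa_i)\ge r_t(\kappa_j)$ and that these numbers are not both zero. Then both are positive, the same ordering holds at all later steps, and*

$$\eta(H-1-t)<\tau_{ij}\!\left(\frac{r_t(\kappa_i)}{r_t(\kappa_j)}\right)\le\tau_{ij}(1)=T_{ij}:=\frac{\pi}{4\,\mathrm{AGM}(\kappa_i,\kappa_j)}.\tag{4}$$

*Consequently, if $\eta(H-1)\ge T_{ij}$, the optimal first update satisfies*

$$\delta_i/z_i<\delta_j/z_j,$$

*unless $\delta_i=\delta_j=0$, which can occur only in the nonexpansive class. Thus $p_{ij}<p_{ij}^{\rm res}$ whenever $p_{ij}$ is defined. With equal residuals, $p_{ij}<0$.*

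The proof (Appendix A.2) eliminates the unknown multiplier from each step of (2). This is why $T_{ij}\le\pi/(4\sqrt{\kappa_i\kappa_j})$ involves neither the residuals nor the other modes.

Theorem 2 also quantifies flattening before the crossing. For $\eta(H-1)\le T_{ij}$ it gives

$$p_{ij}<p_{ij}^{\rm res}+\frac{\log\tau_{ij}^{-1}(\eta(H-1))}{\log(\sigma_i/\sigma_j)}.\tag{5}$$

The right side falls strictly from $1$ to $p_{ij}^{\rm res}$ in finite effective time. This envelope replaces the monotonicity of the surrogate, which fails for the exact problem.

**Proposition 1 (The power can rebound).** *Let $(\kappa_1,\kappa_2,\kappa_3)=(1,0.9,0.5)$, $\eta=1/2$, and $z=(1,\zeta,\zeta)$. For all sufficiently small $\zeta>0$, in either class, $p_{23}$ is larger at $H=6$ than at $H=4$.*

### 4.3 What the reversal gains

Define

$$\theta(x)=\frac{\|x-E_1x\|}{\|E_1x\|},\qquad \bar\kappa=\frac{\|G_0\|}{\|x_0\|}<\kappa_1.$$

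**Theorem 3 (Optimal rate).** *Let $N=\lceil\theta(x_0)/\varepsilon\rceil$. In either class, for $H\ge N$,*

$$(1-\varepsilon)^{2H}\mathcal L(x_0)\le\mathcal L_H^\star\le\tfrac12\kappa_1z_1^2(1-\varepsilon)^{2(H-N)}.\tag{6}$$

*For any $\gamma\in(\varepsilon,1)$, the tied gains $q_1=\gamma/\kappa_1$ and $q_i=1/\kappa_i$ for $i\ge2$, followed by Frobenius matching at each step, also attain loss $O((1-\varepsilon)^{2H})$.*

The choice $\gamma=1$ is the residual direction, which is the long-horizon limit of the surrogate. It gives $x_t=(1-\eta\bar\kappa)^tx_0$, so its loss exceeds the optimum by a factor

$$\Theta\!\left(\Big(\frac{1-\eta\bar\kappa}{1-\eta\kappa_1}\Big)^{2H}\right).$$

In the decoupled model with equal residuals, this is exactly the gap of Frobenius-matched Muon. Reducing the single leading gain closes it up to a constant.

### 4.4 The long-horizon spectrum in closed form

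Let $\mu(ds)=ds/(\pi\sqrt{s(1-s)})$ be the arcsine law on $(0,1)$. For $E_1x\ne0$, define

$$h_i(s)=\frac{\kappa_i^2(1-s)}{\kappa_1^2-\kappa_i^2s},\qquad M_x(s)=\sum_ih_i(s)\|E_ix\|^2,\qquad m_i(x)=\int\frac{h_i}{M_x}\,d\mu,$$

and

$$R(x)=\|x\|^2\exp\Big(-\frac12\int\log M_x\,d\mu\Big),\qquad \Delta_\infty(x)=\frac{\|\mathcal Ax\|^2}{\kappa_1}\sum_i\Big(\frac2{\|x\|^2}-m_i(x)\Big)E_ix.\tag{7}$$

**Theorem 4 (Long-horizon spectrum).** *Fix $\mathcal A$ and $x_0$. In the free class, as $\eta\to0$ and $\eta H\to\infty$ at any relative speed,*

$$\frac{\mathcal L_H^\star}{(1-\eta\kappa_1)^{2H}}\to\tfrac12\kappa_1R(x_0)^2,\qquad \Delta_0\to\Delta_\infty(x_0).\tag{8}$$

*The cosine of the angle between $\Delta_\infty(x_0)$ and $x_0$ is $\bar\kappa/\kappa_1$. The limiting contraction rates decrease strictly with curvature, and for $i\ge2$ they satisfy*

$$0<\frac{2\bar\kappa^2}{\kappa_1}-\frac{\delta_i}{z_i}\le\frac{\kappa_i^2}{\sqrt{\kappa_1^2-\kappa_i^2}}.\tag{9}$$

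The proof (Appendices B.2 and B.3) rests on the identity $\|\nabla\log R(x)\|=\kappa_1/\|\mathcal Ax\|$.

By (9), modes with $\kappa_i\ll\bar\kappa$ contract at nearly the same rate. The equalization predicted by the surrogate thus survives in the tail, while the head is suppressed.

With equal residuals on $d$ decoupled modes, the squared cosine between the limit and Muon is $\sum_i\sigma_i^2/(d\sigma_1^2)$. This is the stable rank of the gradient divided by its rank. For two such modes, the angle gives

$$\frac{\delta_1}{\delta_2}=\frac{1-w}{1+w},\qquad w=\sqrt{\frac{\kappa_1^2-\kappa_2^2}{\kappa_1^2+\kappa_2^2}}.$$

At $\kappa_1=2\kappa_2$ the ratio is $4-\sqrt{15}$, and the limiting power is about $-2.98$. The surrogate predicts $0$.

## 5 Discussion

**The role of norm matching.** Frobenius matching equalizes step lengths among candidates at the same point. Over a rollout, it also rewards candidates that keep the gradient large relative to the loss. Theorem 3 shows that this effect appears even with tied positive gains.

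**Relation to learned gains.** Anonymous (2026) report that their learned rank-wise map mostly shrinks the leading gain, by a factor of about 14 between $H=1$ and $H=20$. Theorems 3 and 4 produce this shape on quadratics. The agreement is qualitative, since their experiments use deep factorization.

**Scope and limitations.** The loss is a deterministic quadratic, and the optimizer may depend on the instance. Modes are Hessian eigenspaces, so statements about singular values require these to align with the gradient's singular directions. Theorem 4 concerns small steps in the free class, where leading gains can be negative. We do not claim that the constant in $T_{ij}$ is the best possible.

## 6 Conclusion

On quadratics, the Frobenius-matched meta-objective can be solved without tying gains, assuming decoupled updates, or passing to continuous time. Its optimum starts at the gradient and crosses equal contraction rates at a finite horizon. At long horizons it holds back the sharpest mode, whose gradient then sustains the steps that remove the others.

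## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. No experiments were run.

## A Proofs for Finite Horizons

Every relaxed step satisfies $\|\mathcal A^{1/2}(x_{t+1}-x_t)\|\le\eta\sqrt{\kappa_1}\,\|\mathcal Ax_t\|\le\varepsilon\|\mathcal A^{1/2}x_t\|$. The triangle inequality then gives

$$\mathcal L(x_{t+1})\ge(1-\varepsilon)^2\mathcal L(x_t),\tag{10}$$

with equality only if $x_{t+1}=(1-\varepsilon)x_t$.

### A.1 Proof of Theorem 1

**Convex reformulation.** Put $a_{i,t}=\|E_ix_t\|$ and $y_{i,t}=a_{i,t}^2$. Let $C$ be the convex set of nonnegative arrays $y$ with $y_{i,0}=z_i^2$. In the nonexpansive class, also require $y_{i,t+1}\le y_{i,t}$. By the reverse triangle inequality, every relaxed rollout satisfies

$$c_t(y):=\sum_i\big((a_{i,t+1}-a_{i,t})^2-\eta^2\kappa_i^2a_{i,t}^2\big)\le0.$$

Conversely, each $y\in C$ with all $c_t(y)\le0$ comes from the relaxed rollout $x_t=\sum_ia_{i,t}e_i$.

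Each $c_t$ is convex, because $(\sqrt y-\sqrt{y'})^2=y+y'-2\sqrt{yy'}$ is convex. The objective $2\mathcal L(x_H)=\sum_i\kappa_iy_{i,H}$ is linear, and the feasible set is compact. Let $y^\star$ be a minimizer and $V$ its value. By (10), $V>0$.

We use the Lagrange multiplier theorem (Luenberger, 1969, §8.3). It states that if a convex program over a convex set has a finite value and a point at which all inequality constraints are strict, then there are nonnegative multipliers for which every minimizer minimizes the Lagrangian over that set and satisfies complementary slackness. The array that is constant in time has all $c_t<0$. Hence there is $\lambda\ge0$ such that $y^\star$ minimizes

$$\Lambda(y)=\sum_i\kappa_iy_{i,H}+\sum_t\lambda_tc_t(y)$$

over $C$, with $\Lambda(y^\star)=V$ and $\lambda_tc_t(y^\star)=0$.

**Positive multipliers.** Suppose $\lambda_t=0$. The array that equals $y^\star$ through time $t$ and vanishes afterwards lies in $C$ and has $\Lambda=0<V$, a contradiction. So $\lambda_t>0$ and $c_t(y^\star)=0$ for all $t$.

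**The recursion.** Suppose $\lambda_t+[P_{t+1}]>0$ at a given $\kappa$. Let $a,a'\ge0$, with $a'\le a$ in the nonexpansive class. Then

$$P_{t+1}a'^2+\lambda_t\big((a'-a)^2-\eta^2\kappa^2a^2\big)\ge P_ta^2,\tag{11}$$

with equality exactly when $a'=(1-r_t)a$. Indeed, if $[P_{t+1}]=P_{t+1}$, the difference of the two sides is $(\lambda_t+P_{t+1})(a'-(1-r_t)a)^2$. Otherwise it is $|P_{t+1}|(a^2-a'^2)+\lambda_t(a-a')^2$.

**Admissibility.** In the nonexpansive class this is automatic. In the free class, first note that every $a^\star_{i,t}$ is positive. At a first vanishing amplitude, the right derivative of $\Lambda$ in that amplitude would be at most $-2\lambda_{t-1}a^\star_{i,t-1}<0$.

Now suppose $t$ is the largest index with $\lambda_t+P_{t+1}(\kappa_i)\le0$ for some $i$. Change only mode $i$ after time $t$: set $a_{i,t+1}=\xi$ and continue with equality in (11). Then

$$\Lambda=\text{const}+(\lambda_t+P_{t+1}(\kappa_i))\xi^2-2\lambda_ta^\star_{i,t}\xi\to-\infty\qquad(\xi\to\infty),$$

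a contradiction. So $\lambda$ is admissible.

**Existence and uniqueness.** Summing (11) over modes and steps gives $\Lambda\ge\sum_iP_0(\kappa_i)z_i^2$ on $C$. Equality holds only for the array $a_{i,t+1}=(1-r_t(\kappa_i))a_{i,t}$, which lies in $C$ and is positive. Every minimizer $y^\star$ is therefore this array.

Since $c_t(y^\star)=0$, an optimal relaxed rollout is matched and has equality in each reverse triangle inequality. So $E_ix_{t+1}$ is a positive multiple of $E_ix_t$, and the rollout is the one stated.

The same summation shows that, for any admissible $\lambda$ and any relaxed rollout from any initial point $x_0'$,

$$2\mathcal L(x_H')\ge\sum_iP_0(\kappa_i)\|E_ix_0'\|^2.\tag{12}$$

This proves the dual characterization. If another admissible vector generates a matched rollout from $x_0$, it attains equality in (12). Its rollout is then the optimal one, so it has the same values $r_t(\kappa_i)$. At each step some $r_t(\kappa_i)$ is nonzero, and

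$$\lambda_t=P_{t+1}(\kappa_i)\,\frac{1-r_t(\kappa_i)}{r_t(\kappa_i)}\tag{13}$$

determines $\lambda$ backward from $t=H-1$. This proves (a).

**Monotonicity of the gains.** The map $f_t(P)=\lambda_tP/(\lambda_t+[P])$ is concave and strictly increasing where its denominator is positive. It satisfies $f_t(0)=0$ and $f_t(P)\le P$.

Suppose $P_{t+1}$ is concave on $[0,\kappa_1]$ with $P_{t+1}(0)=0$. Then $P_{t+1}\ge\min(0,P_{t+1}(\kappa_1))$ on this interval, so the denominator in (2) is positive throughout. By induction, for every $t<H$, the function $P_t$ is strictly concave on $[0,\kappa_1]$ and vanishes at $0$.

The composition $f_t\circ P_{t+1}$ is also strictly concave. For $t=H-1$ it equals $\lambda_t\kappa/(\lambda_t+\kappa)$, and otherwise $P_{t+1}$ is strictly concave. Hence $f_t(P_{t+1}(\kappa))/\kappa$ is strictly decreasing. Since $q_t(\kappa)=[f_t(P_{t+1}(\kappa))]/(\lambda_t\eta\kappa)$, this proves (b).

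**From values to updates.** Both limits of the first update come from the following lemma. Let $V_{\eta,H}(y)$ denote $2\mathcal L_H^\star$ as a function of the initial squared amplitudes $y\in(0,\infty)^n$.

**Lemma 1.** *Consider a sequence of pairs $(\eta,H)$ with $\eta\to0$. Suppose that $b_{\eta,H}V_{\eta,H}\to\Phi$ pointwise for some positive scalars $b_{\eta,H}$, and that $\Phi$ has a nonzero gradient at $y=(z_i^2)$. In the nonexpansive class, assume also that all $\partial_i\Phi(y)>0$. Then $\Delta_0$ converges to the positive multiple of $\sum_i\partial_i\Phi(y)z_ie_i$ that has norm $\|G_0\|$.*

*Proof.* Take the optimal multipliers at $y$. By (12), $V(y')\ge\sum_iP_0(\kappa_i)y_i'$ for all $y'$, with equality at $y$. Let $\mathbf 1_i$ be the $i$th coordinate vector. For small $\xi>0$,

$$\frac{V(y)-V(y-\xi\mathbf 1_i)}\xi\le P_0(\kappa_i)\le\frac{V(y+\xi\mathbf 1_i)-V(y)}\xi.$$

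Multiply by $b_{\eta,H}$, pass to the limit, and then let $\xi\to0$. This gives $b_{\eta,H}P_0(\kappa_i)\to\partial_i\Phi(y)$.

In the free class, $P_0=\lambda_0(r_0-\eta^2\kappa^2)$. In the nonexpansive class this identity eventually holds at each $\kappa_i$, because $P_1(\kappa_i)\ge P_0(\kappa_i)>0$. Therefore

$$\Delta_0-\eta\mathcal AG_0=\frac1{\eta\lambda_0}\sum_iP_0(\kappa_i)z_ie_i.$$

The norm of the left side tends to $\|G_0\|$, and the direction of the right side converges as claimed. □

Every matched rollout has $\|x_H-x_0\|\le((1+\varepsilon)^H-1)\|x_0\|$. So $V_{\eta,H}(y)\to\sum_i\kappa_iy_i$ as $\eta H\to0$, and Lemma 1 gives (c). □

### A.2 Proof of Theorem 2

Fix $i<j$ and write $\tau=\tau_{ij}$. Call time $k$ *ordered* if $P_k(\kappa_i)\ge P_k(\kappa_j)$. Time $H$ is ordered.

**Order propagates forward.** Let $k<H$ be ordered. Strict concavity gives

$$P_k(\kappa_j)>\frac{\kappa_j}{\kappa_i}P_k(\kappa_i)\ge\frac{\kappa_j}{\kappa_i}P_k(\kappa_j).$$

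Hence $P_k(\kappa_j)>0$, and $u_k:=P_k(\kappa_i)/P_k(\kappa_j)$ lies in $[1,\kappa_i/\kappa_j)$. Also $u_H=\kappa_i/\kappa_j$.

By (2), $f_k(P_{k+1}(\kappa_i))>f_k(P_{k+1}(\kappa_j))>0$. So $P_{k+1}(\kappa_i)>P_{k+1}(\kappa_j)>0$. Time $k+1$ is thus ordered, and at step $k$ the two classes use the same formulas for these two modes.

**Eliminating the multiplier.** For an ordered $k<H$, abbreviate

$$u=u_k,\qquad u'=u_{k+1},\qquad r=r_k(\kappa_j),\qquad v=r_k(\kappa_i)/r.$$

Equation (2) gives

$$v=\frac{u'}{1+(u'-1)r},\qquad u=\frac{vr-\eta^2\kappa_i^2}{r-\eta^2\kappa_j^2}.\tag{14}$$

Equivalently,

$$u'-v=v(u'-1)r,\qquad (v-u)r=\eta^2(\kappa_i^2-\kappa_j^2u).$$

Both right sides are positive, so $u<v<u'$. Multiplying the two identities cancels $r$:

$$\eta^2(u'-1)(\kappa_i^2-\kappa_j^2u)=u+u'-v-\frac{uu'}v\le(\sqrt{u'}-\sqrt u)^2.$$

For $u<s<u'$ we have $(s-1)(\kappa_i^2-\kappa_j^2s)<(u'-1)(\kappa_i^2-\kappa_j^2u)$. Therefore

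$$\tau(u)-\tau(u')>\frac{\sqrt{u'}-\sqrt u}{\sqrt{(u'-1)(\kappa_i^2-\kappa_j^2u)}}\ge\eta.$$

Since $\tau(u_H)=0$, summing gives $\tau(u_k)>\eta(H-k)$ for every ordered $k<H$.

**Contraction rates.** Under the hypothesis of the theorem, time $t+1$ is ordered. Both rates are then positive, and their ordering persists at later steps.

The first identity in (14) needs only that $P_{t+1}$ be positive at both curvatures. It shows that $v=r_t(\kappa_i)/r_t(\kappa_j)$ lies in $[1,u_{t+1}]$. If $t<H-1$, then $\tau(v)\ge\tau(u_{t+1})>\eta(H-1-t)$. If $t=H-1$, then $v<u_H$ and $\tau(v)>0$. This proves the inequalities in (4). In the free class, Theorem 1(b) excludes two zero rates.

**The constant.** The substitution $s\mapsto\kappa_i^2/(\kappa_j^2s)$ preserves the measure integrated in (3). It exchanges the intervals $[1,\kappa_i/\kappa_j]$ and $[\kappa_i/\kappa_j,\kappa_i^2/\kappa_j^2]$. So $\tau(1)$ is half of the integral over their union. Setting $s=\cos^2\varphi+(\kappa_i/\kappa_j)^2\sin^2\varphi$ gives

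$$\tau(1)=\frac12\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\kappa_j^2\cos^2\varphi+\kappa_i^2\sin^2\varphi}}=\frac\pi{4\,\mathrm{AGM}(\kappa_i,\kappa_j)}.$$

The last equality is Gauss's formula for the arithmetic–geometric mean. □

### A.3 Proof of Proposition 1

Fix $H$ and let $\zeta\to0$. Gradient descent belongs to both classes, so $\mathcal L_H^\star\le\frac124^{-H}+o(1)$. The optimal rollouts are bounded. Any limit point is a matched rollout from $e_1$ with equality in (10) at every step. Hence $r_t(1)\to1/2$.

Backward induction with (2) and (13) gives $\lambda_t\to4^{-(H-1-t)}$. In the limit, $\rho_t=1-r_t(\kappa)$ obeys

$$\rho_{H-1}=\frac1{1+\kappa},\qquad\rho_{t-1}=\frac1{5-\kappa^2-4\rho_t},$$

in both classes, as long as these values lie in $(0,1)$. Iterating gives the following values of $\rho_0$, rounded to four places.

| $H$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
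| $\kappa=0.9$ | 0.5263 | 0.4797 | 0.4403 | 0.4117 | 0.3932 | 0.3821 |
| $\kappa=0.5$ | 0.6667 | 0.4800 | 0.3534 | 0.2997 | 0.2816 | 0.2760 |

The limit of $\delta_2/\delta_3=r_0(0.9)/r_0(0.5)$ is below $0.841$ at $H=4$ and above $0.853$ at $H=6$. The strict inequality persists for small $\zeta$. □

## B Proofs for Long Horizons

### B.1 Proof of Theorem 3

**Bounds on the optimum.** The lower bound follows from (10). For the upper bound, keep $E_1x$ fixed and remove $x_0-E_1x_0$ in $N$ equal steps. Each step has length $\theta(x_0)z_1/N\le\varepsilon z_1\le\eta\|G_t\|$. Then run gradient descent. This rollout is relaxed and nonexpansive, and its loss is the right side of (6). By Theorem 1(a), the matched optimum is no larger.

**Tied gains.** The rule multiplies $E_1x_t$ by $1-\gamma s_t$ and $x_t-E_1x_t$ by $1-s_t$, where

$$s_t=\frac{\eta\|G_t\|}{\|\gamma E_1x_t+(x_t-E_1x_t)\|}\in[\eta\kappa_n,\varepsilon/\gamma]\subset(0,1).$$

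Thus $\theta_t=\theta(x_t)$ satisfies $\theta_{t+1}\le(1-(1-\gamma)\eta\kappa_n)\theta_t$. Moreover,

$$\gamma s_t\ge\frac{\varepsilon}{\sqrt{1+\theta_t^2/\gamma^2}}\ge\varepsilon-\frac{\varepsilon\theta_t^2}{2\gamma^2}.$$

Since $\sum_t\theta_t^2<\infty$, we get $\|E_1x_H\|=O((1-\varepsilon)^H)$. Since $\theta_H$ is bounded, the loss bound follows. □

### B.2 An exact gradient identity

On the set $\{E_1x\ne0\}$, we have $h_1=1$ and $0<h_i\le\kappa_i^2/\kappa_1^2$. Hence

$$\|E_1x\|^2\le M_x\le\frac{\|\mathcal Ax\|^2}{\kappa_1^2},\qquad\|x\|\le R(x)\le\|E_1x\|\,(1+\theta(x)^2).\tag{15}$$

In particular, $R$ is smooth on this set. It is positively homogeneous of degree one.

**Lemma 2.** *If $E_1x\ne0$, then*

$$\|\nabla\log R(x)\|=\frac{\kappa_1}{\|\mathcal Ax\|},\qquad\Delta_\infty(x)=\frac{\|\mathcal Ax\|^2}{\kappa_1}\nabla\log R(x).$$

*In particular, $\|\Delta_\infty(x)\|=\|\mathcal Ax\|$.*

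*Proof.* Differentiation gives $\nabla\log R=\sum_i(2/\|x\|^2-m_i)E_ix$, which is the second identity. Put $y_i=\|E_ix\|^2$. Since $\sum_iy_im_i=1$, expanding the square gives

$$\|\nabla\log R\|^2=\sum_iy_im_i^2.$$

Let $\alpha_i=\kappa_1^2/\kappa_i^2$, and define

$$F(s)=\sum_i\frac{y_i}{\alpha_i-s},\qquad g(s)=-\frac1{F(s)}.$$

Then $h_i/M_x=1/((\alpha_i-s)F(s))$. Writing $m_i^2$ as a double integral yields

$$\sum_iy_im_i^2=\iint\frac{F(s)-F(s')}{(s-s')F(s)F(s')}\,\mu(ds)\mu(ds')=\iint\frac{g(s)-g(s')}{s-s'}\,\mu(ds)\mu(ds').$$

The smallest pole of $F$ is $\alpha_1=1$, and $F'>0$ away from its poles. So $F$ has one simple zero $\omega_k>1$ between each pair of consecutive poles. Counting degrees shows that it has no other zeros. Since $F(s)\sim-\|x\|^2/s$ at infinity, there are constants with

$$g(s)=\beta s+\beta'+\sum_k\frac{\beta_k}{\omega_k-s},\qquad\frac{g(s)-g(s')}{s-s'}=\beta+\sum_k\frac{\beta_k}{(\omega_k-s)(\omega_k-s')}.$$

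For $\omega>1$, the arcsine law satisfies $\int(\omega-s)^{-1}\mu(ds)=(\omega(\omega-1))^{-1/2}$. The double integral therefore equals

$$\beta+\sum_k\frac{\beta_k}{\omega_k(\omega_k-1)}=g(1)-g(0).$$

Finally, $g(1)=0$ because $F$ has a pole at $1$, and $-g(0)=1/F(0)=\kappa_1^2/\|\mathcal Ax\|^2$. □

### B.3 Proof of Theorem 4

All limits are taken along an arbitrary sequence with $\eta\to0$ and $\eta H\to\infty$.

**Lower bound.** Consider the optimal rollout. By Theorem 1, the segment $x^\xi=x_t+\xi(x_{t+1}-x_t)$, $0\le\xi\le1$, has $E_1x^\xi\ne0$. It also satisfies $\|\mathcal Ax^\xi\|\ge(1-\xi\varepsilon)\|G_t\|$. Lemma 2 gives

$$\log R(x_t)-\log R(x_{t+1})\le\int_0^1\frac{\varepsilon\,d\xi}{1-\xi\varepsilon}=-\log(1-\varepsilon).$$

Thus $R(x_t)\ge(1-\varepsilon)^tR(x_0)$.

Next we find a time at which the rollout is close to the top eigenspace. Put $k_t=\|\mathcal Ax_t\|/(\kappa_1\|x_t\|)\le1$. Then

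$$\|x_{t+1}\|\ge(1-\varepsilon k_t)\|x_t\|\ge(1-\varepsilon)\big(1+\varepsilon(1-k_t)\big)\|x_t\|.$$

Eventually $H\ge N$, and (6) gives

$$1+\varepsilon\sum_{t<H}(1-k_t)\le\frac{\|x_H\|}{(1-\varepsilon)^H\|x_0\|}\le\sqrt{\kappa_1/\kappa_n}\,(1-\varepsilon)^{-N}=O(1).$$

So some $t_*<H$ has $1-k_{t_*}=O(1/(\varepsilon H))\to0$. Since $\kappa_2<\kappa_1$, this forces $\theta(x_{t_*})\to0$.

By (15), $2\mathcal L(x)\ge\kappa_1R(x)^2/(1+\theta(x)^2)^2$. Using the bound on $R$ up to time $t_*$ and (10) afterwards, we obtain

$$2\mathcal L_H^\star\ge(1-\varepsilon)^{2(H-t_*)}\,2\mathcal L(x_{t_*})\ge(1-o(1))\,\kappa_1(1-\varepsilon)^{2H}R(x_0)^2.$$

**Upper bound.** Let $x(\cdot)$ solve $\dot x=-\Delta_\infty(x)$ from $x_0$. For $i\ge2$, (15) gives

$$\frac d{dt}\log\frac{\|E_ix\|}{\|E_1x\|}=-\frac{\|\mathcal Ax\|^2}{\kappa_1}\int\frac{1-h_i}{M_x}\,d\mu\le-\kappa_1\Big(1-\frac{\kappa_2^2}{\kappa_1^2}\Big).$$

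So $\theta(x(t))$ decays exponentially. Also $\|\dot x\|\le\kappa_1\|x\|$. On bounded time intervals the solution therefore stays in a compact subset of $\{E_1x\ne0\}$, and it exists for all time. By Lemma 2, $R(x(t))=e^{-\kappa_1t}R(x_0)$.

Fix $S>0$ and take $\lfloor S/\eta\rfloor$ steps with $\Delta_t=\Delta_\infty(x_t)$. These steps are matched by Lemma 2. They form the Euler scheme of a smooth vector field, so their endpoint tends to $x(S)$.

Continue with the relaxed rollout used for the upper bound in Appendix B.1. Its removal phase takes bounded effective time, so it eventually fits within the horizon. By Theorem 1(a) and (15),

$$\limsup\frac{2\mathcal L_H^\star}{(1-\varepsilon)^{2H}}\le\kappa_1\|E_1x(S)\|^2e^{2\kappa_1S+2\theta(x(S))}\le\kappa_1R(x_0)^2e^{2\theta(x(S))}.$$

Letting $S\to\infty$ proves the first limit in (8).

**Spectral limit.** That limit holds for every initial point with positive amplitudes. Apply Lemma 1 with $b_{\eta,H}=(1-\varepsilon)^{-2H}$ and $\Phi=\kappa_1R^2$, viewed as a function of the squared amplitudes. We have

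$$\sum_i\partial_i\Phi\,z_ie_i=\kappa_1R(x_0)^2\,\nabla\log R(x_0).$$

By Lemma 2, this vector is nonzero, and its positive multiple of norm $\|G_0\|$ is $\Delta_\infty(x_0)$. This proves the second limit in (8).

**Shape of the limit.** Homogeneity gives $\langle x,\nabla\log R(x)\rangle=1$. Hence $\langle\Delta_\infty(x_0),x_0\rangle=\|G_0\|^2/\kappa_1$, and the cosine is $\bar\kappa/\kappa_1$.

By (7), the limiting rates are

$$\frac{\delta_i}{z_i}=\frac{2\bar\kappa^2}{\kappa_1}-\frac{\|G_0\|^2}{\kappa_1}m_i(x_0).$$

They decrease strictly with curvature because $h_i(s)$ increases strictly with $\kappa_i$. Finally, $F(s)\ge F(0)$ on $(0,1)$, so for $i\ge2$,

$$0<m_i(x_0)\le\frac1{F(0)\sqrt{\alpha_i(\alpha_i-1)}}=\frac{\kappa_1\kappa_i^2}{\|G_0\|^2\sqrt{\kappa_1^2-\kappa_i^2}}.$$

This is (9). □
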